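# The Price of Independent Hidden Nodes: Stochastic Complexity of Bayesian Networks When the True Causes Are Dependent

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer Bayesian networks commonly treat their hidden nodes as independent, and the known bounds on their stochastic complexity assume the same of the true distribution. We ask what the learner pays when the true hidden nodes are dependent. Let the true network have $N$ binary observable nodes and $H$ binary hidden nodes, and put $S=2^H$. Reproducing a general hidden distribution requires $S-1$ independent binary nodes. We show that, when no conditional probability is zero or one, far fewer reproduce the observable distribution exactly. We then give upper and lower bounds on the stochastic complexity at finite sample size $n$. For typical hidden distributions and well-separated components with low noise, with $S$ between a multiple of $\log N$ and a power of $N$, the bounds match. The number of independent nodes required is then $H+\log_2N+O(1)$, and the stochastic complexity has order

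$$NS\,\min\{(\log n)/H,\ N\}\,\log n$$

for all $n$ above a power of $N$. Thus dependence makes the learning coefficient quadratic in $N$ instead of linear. Moreover, the stochastic complexity grows like $(\log n)^2$ until the sample size is exponentially large.

## 1 Introduction

A Bayesian network often explains its observations by several hidden causes. It is convenient to draw no edges between these causes, although real causes, such as diseases or machine faults, are often correlated.

Networks with hidden nodes are singular models. Their stochastic complexity behaves asymptotically as $\lambda\log n$, where the learning coefficient $\lambda$ is determined by algebraic geometry [10]. Yamazaki and Watanabe [12] studied the network in which $K$ independent hidden nodes are parents of all $N$ observable nodes. When all nodes are binary and the truth has $H\le K$ independent hidden nodes, their theorem gives

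$$\lambda\le \tfrac12N2^H+K-\tfrac12H .$$

The leading term is half the number of entries in the true conditional probability tables.

What happens if the tables are kept, but the true hidden nodes are dependent? Consider two true nodes. A learner with two nodes has weights satisfying $\pi_{00}\pi_{11}=\pi_{01}\pi_{10}$, so it cannot copy their joint distribution. Three nodes can do so, by letting the position of the first 1, or its absence, indicate the true state. The learner must then fit eight tables instead of four. For $S=2^H$ true states this construction uses $S-1$ nodes and $2^{S-1}$ tables. By counting dimensions, a general distribution on $S$ states is not the law of a function of fewer independent bits. One might therefore expect a cost doubly exponential in $H$.

Earlier work does not settle the question. Exact learning coefficients are known for one binary hidden node [9] and for binary trees [14]. The variational free energy [11] and the estimation of hidden variables [13] have been studied for the network of [12], with a true network of the same form as the learner. The expressive power of mixtures with unconstrained weights is studied in [7, 8]. The simulation of dice by coins is classical [3, 5], but has no observable layer.

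In this paper, we show that the learner has two cheaper strategies. It can approximate the hidden distribution with an error doubly exponentially small in the number of extra nodes. It can also remove that error exactly, by passing it through the observable nodes one at a time. We then prove a lower bound that holds for every number of hidden nodes. In the setting described in the abstract, the better of the two strategies is optimal up to a constant factor. To our knowledge, these are the first such bounds for dependent true hidden nodes.

## 2 Bayesian Learning and Stochastic Complexity

This section fixes notation and collects three tools. Logarithms are natural unless a base is shown.

### 2.1 Stochastic Complexity

Let $X_1,\dots,X_n$ be independent samples from $q$. For a model $p_w$ with prior $\varphi$, the average stochastic complexity is

$$F(n)=-E\log\int\prod_{i=1}^n\frac{p_w(X_i)}{q(X_i)}\,\varphi(dw).$$

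It equals the Kullback information $\mathrm{KL}(q^n\|\int p_w^n\,\varphi(dw))$. The Bayesian generalization error is $G(n)=F(n+1)-F(n)$.

### 2.2 Basic Properties

**(Proposition 1)** Jensen's inequality gives, as in [12],

$$F(n)\le-\log\int e^{-n\mathrm{KL}(q\|p_w)}\varphi(dw).$$

**(Proposition 2)** Let $\mathcal T$ be a family of at most $\frac14e^{\sqrt n/2}$ events, and put

$$U=\{w:\ |p_w(E)-q(E)|\le n^{-1/4}\text{ for all }E\in\mathcal T\}.$$

Then

$$F(n)\ge-\tfrac12\log\big(\varphi(U)+e^{-\sqrt n/2}\big)-\log2 .$$

This is a standard testing argument; compare [4]. Let $\Omega$ be the set of samples on which each $E\in\mathcal T$ has empirical frequency within $n^{-1/4}/2$ of $q(E)$. Hoeffding's inequality gives $q^n(\Omega)\ge1/2$, and $p_w^n(\Omega)\le e^{-\sqrt n/2}$ for $w\notin U$. Now apply $\mathrm{KL}(P\|Q)\ge-P(\Omega)\log Q(\Omega)-\log2$.

**(Proposition 3)** Let $z_1,\dots,z_t$ be independent and uniform on $[0,1]^{2k}$. Let $V\subset(\mathbb R^{2k})^{\otimes t}$ be a subspace of dimension at most $k^t$. For $\eta>0$,

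$$\Pr\Big[\operatorname{dist}(z_1\otimes\dots\otimes z_t,V)<(\eta/\sqrt{2k})^t\Big]\le(2k)^t(2\eta)^k .$$

This is a special case of Lemma 6 of Anari et al. [1].

## 3 Main Results

### 3.1 Bayesian Networks

For a *table* $b\in[0,1]^N$, let $P_b(x)=\prod_jb_j^{x_j}(1-b_j)^{1-x_j}$ on $\{0,1\}^N$, where $N\ge2$. The learner is the binary case of the network in [12]:

$$p_w=\sum_{h\in\{0,1\}^K}\pi_a(h)P_{b_h},\qquad \pi_a(h)=\prod_{k=1}^Ka_k^{h_k}(1-a_k)^{1-h_k}.$$

We call $h$ a *cell* and $\pi_a(h)$ its *weight*. The prior on $w=(a,b)\in[0,1]^{K+N2^K}$ is uniform.

The true distribution is

$$q=\sum_{s=1}^S\nu_sP_{b^*_s},\qquad S=2^H,\quad H\ge1,$$

where $\nu$ is any joint distribution of the $H$ true hidden nodes. We call $\nu$ *balanced* if $\nu_s\ge1/(2S)$ for all $s$. The balanced distributions form a simplex $\mathcal B_S$.

### 3.2 Main Theorems

The upper bound uses condition (A1), and the lower bound uses condition (A2).

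**(A1)** All entries of the true tables lie in $[\delta,1-\delta]$, where $0<\delta<1/2$.

**(A2)** There are sets $E_1,\dots,E_S\subset\{0,1\}^N$, at pairwise Hamming distance at least 2 and together covering at most half of the cube, such that

$$P_{b_s^*}(E_s)\ge1-e^{-\Delta}\qquad(1\le s\le S).$$

**Theorem 1.** *Assume (A1). Put $\kappa=H$ if $\nu$ is balanced, and $\kappa=1$ otherwise. The following hold with an absolute constant $C$.*

*(i) If $2^K\ge C(S/\kappa)N\log(S/\delta)$, then $q=p_w$ for some $w$.*

*(ii) Let $n\ge2$ and $R(n)=(S/\kappa)\min\{\log(Sn),\,N\log(S/\delta)\}$. If $2^K\ge CR(n)$, then*

$$F(n)\le C\,\big(K+NR(n)\big)\log n .$$

**Theorem 2.** *For each large $S$ there is a set $\mathcal G_S\subset\mathcal B_S$ of relative volume at least $1-e^{-S}$, and for each positive integer $A$ there are constants $c,C>0$, with the following property. Assume (A2), $\nu\in\mathcal G_S$, and that both $S$ and $\Delta$ lie in $[C\log N,\,N^A]$.*

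*(i) If $q=p_w$ for some $w$, then $2^K\ge S\Delta/(64H)$.*

*(ii) For every $K$ and every $n\ge N^C$,*

$$F(n)\ge c\,\frac{NS}{H}\min\{\log n,\Delta\}\log n .$$

The two theorems match in the following case. Constants, including those implied by $O$ and $\asymp$, depend only on $A$.

**Corollary 1.** *Let $C\log N\le S\le N^A$, with $C$ sufficiently large. Take $S$ binary words at pairwise Hamming distance at least $N/3$. Suppose that the truth chooses a word according to $\nu\in\mathcal G_S$ and flips each bit independently with probability $1/S$.*

*The least $K$ for which the learner attains $q$ is $H+\log_2N+O(1)$. If $H+\log_2N+C\le K\le NS$, then for all $n\ge N^C$,*

$$F(n)\asymp NS\,\min\Big\{\frac{\log n}{H},\,N\Big\}\log n. \tag{1}$$

**(Remark 1)** The $(\log n)^2$ regime does not require low noise. Fix $\delta$, put $b_0^*=(\frac12,\dots,\frac12)$, and suppose that $\|b_s^*-b_{s'}^*\|^2\ge c'N$ for $0\le s<s'\le S$, with $c'>0$ fixed. Define

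$$E_s=\{x:\ \|x-b^*_s\|^2+1<\|x-b^*_{s'}\|^2\text{ for all }s'\ne s,\ 0\le s'\le S\}.$$

Flipping a bit changes a difference of these squared distances by at most 2. Together with Hoeffding's inequality, this gives (A2) with $\Delta\asymp N$. Under (A1), and with $S,\nu,K$ as in the corollary, (1) therefore holds for $N^C\le n\le e^N$. The constants now also depend on $\delta$ and $c'$. For larger $n$, the two bounds differ by a factor $O(H)$.

## 4 Proof of Main Theorems

A *coloring* is a map $\chi$ from the cells to $\{1,\dots,S\}$.

### 4.1 The Upper Bound

The first lemma charges the learner only for its cells of positive weight. This is the mechanism of [12], with the dependence on all sizes made explicit.

**Lemma 1.** *If $w^\circ$ has $R$ cells of positive weight, then for $n\ge2$,*

$$F(n)\le n\,\mathrm{KL}(q\|p_{w^\circ})+(K+NR)(\log n+2).$$

(Proof of Lemma 1) Restrict each coordinate $\theta$ of $a$ and of these $R$ tables to the interval $(1-1/n)\theta^\circ+[0,1/n]$. The resulting box has prior probability $n^{-(K+NR)}$. On it, $p_w\ge(1-1/n)^{K+N}p_{w^\circ}$ pointwise. The Kullback information thus exceeds its value at $w^\circ$ by at most $2(K+N)/n$. Apply Proposition 1. (End of Proof)

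The next lemma turns the unmatched weight of every true component into a multiple of one common distribution. These errors can then be pooled.

**Lemma 2.** *Assume (A1). Fix $a$, and let $G_{sj}$, for $s\le S$ and $j\le N$, be disjoint sets of cells with total weights $y_{sj}>0$. Put $r_{s0}=\nu_s$ and $r_{sj}=r_{s,j-1}-y_{sj}$. If*

$$y_{sj}\ge(1-2\delta)|r_{s,j-1}|\quad\text{for all }s,j, \tag{2}$$

*then $q=p_{(a,b)}$ for some $b$.*

(Proof of Lemma 2) Let $Q_{sj}$ be the product distribution whose table is $b_s^*$ with its first $j$ entries replaced by $1/2$. The tables of $Q_{s,j-1}$ and $Q_{sj}$ agree outside entry $j$. Hence

$$r_{s,j-1}Q_{s,j-1}-r_{sj}Q_{sj}=y_{sj}P_{\beta_{sj}},$$

where $\beta_{sj}$ has those common entries, and its $j$th entry is

$$\frac12+\frac{r_{s,j-1}}{y_{sj}}\Big(b^*_{sj}-\frac12\Big).$$

By (2), this lies in $[0,1]$. Every $Q_{sN}$ is the uniform distribution $P_0$, so summation gives

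$$q=\sum_{s,j}y_{sj}P_{\beta_{sj}}+\Big(1-\sum_{s,j}y_{sj}\Big)P_0 .$$

Give the cells of $G_{sj}$ the table $\beta_{sj}$, and give all other cells the uniform table. (End of Proof)

In particular, (2) holds whenever $0<r_{sj}\le2\delta r_{s,j-1}$.

To build suitable weights, we use the classical fact that a geometric variable has independent binary digits (see [6]). Indeed, if $i=\sum_kh_k2^k$, then $z^i=\prod_k(z^{2^k})^{h_k}$.

Let $J\ge2$ be a power of two. A *ladder* has $J$ levels of $m$ cells each. Level $\ell$ has a scale $u_\ell$, with $u_{\ell+1}=u_\ell/B$, and the total weight is 1. We use two ladders.

- In the *plain ladder*, $B=2$ and $m=8S$. All cells of level $\ell$ have weight $u_\ell$.
- In the *graded ladder*, $B=2^{\lfloor H/2\rfloor}$ and $m=2048S$. Level $\ell$ consists of $m/B$ *decks*. Each deck has one cell of each weight $u_\ell2^{i/B}$, $0\le i<B$.

Both are products of uniform and truncated geometric distributions on sets whose sizes are powers of two. They are therefore realized by $\log_2(mJ)$ independent nodes. Any further node is given $a_k=0$.

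Let $\rho_\ell$ be the total weight of the levels after $\ell$, so that $\rho_0=1$ and $\rho_{\ell+1}\le\rho_\ell/B$. Given a coloring, define the *residual* $r_s(\ell)$ as $\nu_s$ minus the weight of color $s$ in levels $1,\dots,\ell$. Then $\sum_sr_s(\ell)=\rho_\ell$.

**Lemma 3.** *For any $\nu$, the first $J-1$ levels of the plain ladder can be colored so that*

$$\min\{\nu_s,u_\ell\}\le r_s(\ell)\le mu_\ell\qquad(1\le\ell<J).$$

*Moreover, once color 1 has been used, each later one of these levels has at least $S$ cells of color 1.*

(Proof of Lemma 3) Take the cells in decreasing order of weight. Give a cell of weight $u$ any color $s\ge2$ whose current residual is at least $2u$. If there is none, give it color 1. The lower bound is immediate for $s\ge2$, and also for $s=1$ until that color is used.

If color 1 is used in level $\ell$, then $r_s(\ell)<2u_\ell$ for all $s\ge2$. Since $\rho_\ell\ge4Su_\ell$, we get $r_1(\ell)\ge2Su_\ell$. In the next level each $s\ge2$ receives at most two cells, leaving at least $6S$ for color 1. This persists by induction. Finally, all residuals are nonnegative, so each is at most $\rho_\ell\le mu_\ell$. (End of Proof)

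A level of the graded ladder gains about $H/2$ bits of accuracy instead of one.

**Lemma 4.** *If $\nu$ is balanced and $H\ge24$, the first $J-1$ levels of the graded ladder can be colored so that*

$$\rho_\ell/(2S)\le r_s(\ell)\le\rho_\ell\qquad(0\le\ell<J).$$

(Proof of Lemma 4) It suffices to prove the lower bound. It holds for $\ell=0$. Assume it for $\ell-1$, and measure weights in units of $u_\ell$. Then $r_s(\ell-1)\ge1024$. Since $B\ge4096$, the number $\theta=\rho_\ell/(2S)$ satisfies

$$1024/B\le\theta\le4096/B\le1 .$$

Regard color $s$ as a bin of capacity $r_s(\ell-1)-\theta\ge1023$. We must pack all cells of level $\ell$ into these bins. Their total capacity exceeds the weight of the level by $S\theta$.

Keep two decks open, called *current* and *next*, and fill the bins in turn. Add cells from the current deck until the free space $y$ of the bin lies in $(5,7]$. Then *close* the bin with four cells from the next deck whose total weight lies in $(y-2/B,y]$. When a cell is needed and the current deck is empty, the next deck becomes current and a fresh deck becomes next. Stop if there is no fresh deck.

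We check that closing is always possible. Each bin takes more than 500 cells before it is closed. Hence a deck loses at most $4(B/500+1)$ cells while it is the next deck.

Consecutive weights in a full deck differ by between $(\log2)/B$ and $2/B$. The interval $I=[y/4-1/20,\,y/4+1/20]$ thus contains at least $B/20-1$ of them. Take two available weights $\sigma_1,\sigma_2\in I$. At most $B/100$ weights are now unavailable.

For each deck weight $\sigma\in I$, the number $y-\sigma_1-\sigma_2-\sigma$ lies in $[1.1,1.9]$. Call the largest deck weight not exceeding it the *partner* of $\sigma$. A weight is the partner of at most three choices of $\sigma$, and at most two choices are their own partners. So at most $4B/100+2<B/20-1$ choices are unusable. Any other choice, with its partner, completes the four cells.

The total free space is always at least $S\theta$, and closed bins account for at most $2S/B$ of it. The procedure therefore cannot close every bin, and it stops with at most $B$ cells left. The unclosed bins each have free space greater than 5, and together have at least $1000S/B\ge1000B$. A bin with free space $y>5$ holds any $\lfloor y/2\rfloor\ge y/4$ cells. Thus the remaining cells fit. (End of Proof)

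(Proof of Theorem 1) Use the graded ladder if $\nu$ is balanced and $H\ge24$. Otherwise use the plain ladder. In both cases $\log B\asymp\kappa$ and $m\asymp S$.

*Exact representation, graded ladder.* Let $g$ be the least integer with $B^g\ge S/\delta$, and take the least admissible $J>Ng$. By Lemma 4,

$$0<r_s(\ell+g)\le B^{-g}\rho_\ell\le2\delta\,r_s(\ell)\qquad(\ell+g<J).$$

Apply Lemma 2, with $G_{sj}$ the cells of color $s$ in levels $(j-1)g+1,\dots,jg$.

*Exact representation, plain ladder.* Relabel so that $\nu_1$ is largest. Put $g=\lceil\log_2(m/\delta)\rceil$ and $\ell_*=Ng+N+1$. Take the least admissible $J>\ell_*+Ng$.

Suppose that $\nu_s\ge u_{\ell_0}$ for some $1\le\ell_0\le\ell_*$. By Lemma 3, the sequence

$$\nu_s,\ r_s(\ell_0+g),\ r_s(\ell_0+2g),\ \dots,\ r_s(\ell_0+Ng)$$

is positive, and each term is at most $\delta$ times the preceding one. Cutting color $s$ at these levels gives sets $G_{sj}$ satisfying (2). Use $\ell_0=1$ for $s=1$. Use $\ell_0=\ell_*$ for every other $s$ with $\nu_s\ge u_{\ell_*}$.

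It remains to treat the states with $\nu_s<u_{\ell_*}$. Color 1 has been used by level $1+g$. Thus each of the levels $Ng+2,\dots,\ell_*$ has at least $S$ cells of color 1, none of which belongs to any $G_{1j}$. Let $G_{sj}$ consist of one such cell from level $\ell_*-j+1$, with different cells for different $s$. Then

$$|r_{s,j-1}|=|\nu_s-(2^{j-1}-1)u_{\ell_*}|\le2^{j-1}u_{\ell_*}=y_{sj},$$

so Lemma 2 applies again.

Both constructions have $mJ=O\big((S/\kappa)N\log(S/\delta)\big)$. This proves (i).

*Approximation.* For any admissible $J$, color the first $J-1$ levels by Lemma 3 or 4. Color the last level so that every color occurs. Its weight $\nu_s'$ of color $s$ is then at least $\rho_{J-1}/(2m)$. Give every cell of color $s$ the table $b_s^*$. The log-sum inequality yields

$$\mathrm{KL}(q\|p_w)\le\sum_sr_s(J-1)\log\frac{r_s(J-1)}{\nu'_s}\le B^{1-J}\log(2m).$$

This is at most $1/n$ for some $J=O(\log(Sn)/\kappa)$.

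Thus one of the constructions has $O(R(n))$ cells of positive weight and Kullback information at most $1/n$. Lemma 1 gives (ii). (End of Proof)

### 4.2 The Lower Bound

We show that a learner close to $q$ must simulate $\nu$, that this requires many cells, and that each cell costs order $N\log n$.

Let $E_0$ be the complement of $E_1\cup\dots\cup E_S$. The first step is a quantitative form of an observation used in [7]: a product distribution cannot be supported on several mutually non-adjacent points.

**Lemma 5.** *Assume (A2). If $|p_w(E_s)-q(E_s)|\le\epsilon$ for $0\le s\le S$, then some coloring satisfies*

$$\max_s|\pi_a(\chi=s)-\nu_s|\le(N+2)(\epsilon+e^{-\Delta}).$$

(Proof of Lemma 5) Draw $x,y$ independently from $P_b$, and change $x$ into $y$ one coordinate at a time. Each of the $N+1$ points on this path has law $P_b$. If none lies in $E_0$, then all lie in the same $E_s$. Hence

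$$\max_{s\ge1}P_b(E_s)\ge\sum_{s\ge1}P_b(E_s)^2\ge1-(N+1)P_b(E_0).$$

Color each cell by a maximizing $s$ for its table. Averaging over the cells gives

$$|p_w(E_s)-\pi_a(\chi=s)|\le(N+1)p_w(E_0).$$

Finally, $q(E_0)\le e^{-\Delta}$ and $|q(E_s)-\nu_s|\le e^{-\Delta}$. (End of Proof)

Call $(a,\chi)$ an *$(R,L)$-simulation* of $\nu$ if some set of at most $R$ cells has weight at least $1-e^{-L}$, and

$$\max_s|\pi_a(\chi=s)-\nu_s|\le e^{-L}.$$

The number of nodes is unrestricted, so counting parameters does not by itself exclude a simulation.

**Lemma 6.** *There is an absolute constant $C_0$ such that, for $H\ge C_0$, some set $\mathcal G_S\subset\mathcal B_S$ of relative volume at least $1-e^{-S}$ has the following property. No $\nu\in\mathcal G_S$ has an $(R,L)$-simulation with*

$$L\ge C_0H,\qquad R=\min\{SL/(32H),\,2^{S/12}\}.$$

(Proof of Lemma 6) Put $k=S/4$. Let $\mathcal G_S$ consist of those $\nu\in\mathcal B_S$ that have no $(Sx/(8H),x)$-simulation with $k$ nodes for any integer $x\ge20H$.

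*Volume.* Given such a simulation, round $a$ to a point $a'$ of a fixed grid of at most $(Se^x)^k$ points, so that $\sum_i|a_i-a_i'|\le e^{-x}$. This changes the weight of any set by at most $e^{-x}$. Keep the $\lfloor Sx/(8H)\rfloor$ heaviest cells of $a'$, or all cells if there are fewer, breaking ties by a fixed rule. They have total weight at least $1-2e^{-x}$. Their colors therefore determine every $\nu_s$ to within $4e^{-x}$.

There are at most $2^{Sx/8}$ colorings of these cells. In the coordinates $\nu_1,\dots,\nu_{S-1}$, the volume of $\mathcal B_S$ is at least $(2S)^{1-S}$. The relative volume excluded at $x$ is thus at most

$$(Se^x)^{S/4}\,2^{Sx/8}\,(16Se^{-x})^{S-1}\le e^{-Sx/4},$$

where we used $16S\le e^{x/10}$. The sum over $x\ge20H$ is less than $e^{-S}$.

*Growth.* Suppose that $\nu\in\mathcal G_S$ has a simulation as in the statement, and let $G$ be its set of at most $R$ cells. For large $C_0$ we have $R\ge S$. By adding constant nodes and relabeling, assume that $K\ge k$ and $1/2\ge a_1\ge a_2\ge\cdots$. Put $\ell=\log(1/a_k)$, which may be infinite.

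Let $\pi'$ be the law of the first $k$ nodes, and define

$$\mathcal N(z)=\{h\in\{0,1\}^k:\ \pi'(h)>e^{-z}\}.$$

For $z\le L$, every member of $\mathcal N(z)$ is the projection of a cell of $G$, so $|\mathcal N(z)|\le R$. This family is closed under changing a 1 to a 0. Each member therefore has at most $d=\log_2R\le k/3$ ones.

Changing a 0 to a 1 sends $\mathcal N(z)$ into $\mathcal N(z+\ell)$. Counting these changes from both ends gives

$$|\mathcal N(z+\ell)|\ge g\,|\mathcal N(z)|\quad\text{if }z+\ell\le L,\qquad g=\frac{k-d}{d}\ge2. \tag{3}$$

Put $y=\min\{\ell,L\}$. We claim that $y\ge100\log R$. If not, then

$$L\le102\,(\log R)\Big(1+\frac{\log R}{\log g}\Big). \tag{4}$$

This is immediate if $L<100\log R$. Otherwise $\ell<100\log R$. In that case (4) follows by iterating (3) from $\mathcal N(2\log R)$, which is nonempty because some cell of $G$ has weight at least $(1-e^{-L})/R$.

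If $L\le S$, then $R\le S^2$ and $g\ge\sqrt S$, so (4) gives $L\le1020H$. If $L>S$, then $R\le L^2$, so (4) gives $L=O((\log L)^2)$. Both are impossible for large $C_0$. This proves the claim.

*Truncation.* A cell with a 1 after position $k$ has weight at most $e^{-\ell}$. All such cells together have weight at most $Re^{-\ell}+e^{-L}\le2Re^{-y}$. Hence the coloring $h\mapsto\chi(h,0,\dots,0)$ reproduces each $\nu_s$ under $\pi'$ to within $3Re^{-y}$. Similarly, the complement of $\mathcal N(y)$ has $\pi'$-weight at most $Re^{-y}+e^{-L}\le2Re^{-y}$.

Let $x=\lceil y/2\rceil$. By the claim, $x\ge20H$ and $3Re^{-y}\le e^{-x}$. We have therefore obtained a $(|\mathcal N(y)|,x)$-simulation with $k$ nodes. The definition of $\mathcal G_S$ forces $|\mathcal N(y)|>Sy/(16H)$. Using (3) if $y<L$, we conclude that

$$R\ge2^{\lfloor L/y\rfloor-1}|\mathcal N(y)|\ge\frac{L}{2y}|\mathcal N(y)|>\frac{SL}{32H},$$

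a contradiction. (End of Proof)

(Proof of Theorem 2) Take $C$ large in terms of $A$. The hypotheses then force $N$ and $S$ to be large, and give $S\Delta\le N^{2A}\le2^{S/12}$.

If $q=p_w$, Lemma 5 with $\epsilon=0$ yields a $(2^K,\Delta/2)$-simulation. Lemma 6 then gives (i).

For (ii), set

$$\epsilon=n^{-1/4},\qquad \tau=n^{-1/16},\qquad L=\frac{\min\{\log n,\Delta\}}{32},\qquad R=\Big\lfloor\frac{SL}{32H}\Big\rfloor .$$

Also set $t=2A+1$ and $k=\lfloor N/(4t)\rfloor$. Then $L\ge C_0H$, $S\le R\le N^{2A}\le k^t$, and

$$(N+2)(\epsilon+e^{-\Delta})\le2(N+2)e^{-8L}\le e^{-L}/4. \tag{5}$$

Let $\mathcal T$ consist of $E_0,\dots,E_S$ and all events $\{x_j=1\text{ for every }j\in I\}$ with $|I|=t+1$. Since $n\ge N^C$, Proposition 2 applies.

Fix $a$, and call a cell *heavy* if its weight is at least $\tau$. Let $\mu$ be the total weight of the other cells. We bound the probability, over the tables $b$, that $(a,b)\in U$.

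*Case 1: there are fewer than $R$ heavy cells, and $\mu\le e^{-L}$.* If $(a,b)\in U$, then Lemma 5 and (5) give an $(R,L)$-simulation. This contradicts Lemma 6, so the probability is zero.

*Case 2: $\mu>e^{-L}$.* The variables $P_{b_h}(E_0)$ are independent and lie in $[0,1]$. Their mean is $2^{-N}|E_0|\ge1/2$. The squared weights of the non-heavy cells sum to at most $\tau\mu$. By (5), membership in $U$ forces these cells to contribute at most $\mu/4$ to $p_w(E_0)$. Hoeffding's inequality bounds the probability by

$$e^{-\mu/(8\tau)}\le\exp(-n^{1/32}/8).$$

*Case 3: there are at least $R$ heavy cells.* Select $R$ of them, with weights $\pi_i$ and tables $b_i$, and condition on all other tables. Choose $t$ disjoint blocks of $2k$ observable nodes. At least $N/2$ nodes remain outside the blocks. Let $v_i$ be the tensor product of the restrictions of $b_i$ to the $t$ blocks.

Put $\eta=\tau^{1/t}$ and $\theta=\tau(2k)^{-t/2}$. Call $i$ *good* if $v_i$ is at distance at least $\theta$ from the span of $v_1,\dots,v_{i-1}$. By Proposition 3, given the earlier vectors, $i$ fails to be good with probability at most $(2k)^t(2\eta)^k\le\eta^{k/2}$. Thus at least $R/2$ indices are good, except with probability at most $2^R\eta^{kR/4}$.

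Condition on block coordinates for which at least $R/2$ indices are good. For each node $j$ outside the blocks, membership in $U$ requires

$$\Big\|\sum_{i=1}^R\pi_ib_{ij}v_i-z_j\Big\|\le(2k)^{t/2}\epsilon ,$$

where $z_j$ is determined by $q$, $a$ and the unselected tables. For a good $i$, take the inner product with the Gram–Schmidt unit vector of $v_i$. The terms before $i$ vanish, and the coefficient of $b_{ij}$ is at least $\tau\theta$. Given $b_{i+1,j},\dots,b_{Rj}$, this confines $b_{ij}$ to an interval of length at most

$$\frac{2(2k)^{t/2}\epsilon}{\tau\theta}\le2N^tn^{-1/8}\le n^{-1/16}.$$

Expose the entries in decreasing order of $i$, independently for each $j$. There are at least $RN/4$ such restrictions. The total probability in Case 3 is therefore at most

$$2^R\eta^{kR/4}+n^{-RN/64}\le n^{-c_1RN},$$

where $c_1\in(0,1)$ depends only on $A$.

Since $RN\le N^{2A+1}$ and $n\ge N^C$, both $\exp(-n^{1/32}/8)$ and $e^{-\sqrt n/2}$ are at most $n^{-c_1RN}$. Integrating over $a$ gives $\varphi(U)\le n^{-c_1RN}$. Proposition 2 now yields

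$$F(n)\ge\tfrac12c_1RN\log n-2\log2,$$

which proves (ii). (End of Proof)

(Proof of Corollary 1) Condition (A1) holds with $\delta=1/S$. Let $E_s$ be the Hamming ball of radius $N/7$ about the $s$th word. For large $N$, these balls are at pairwise distance at least 2, and they cover a fraction at most $Se^{-N/4}\le1/2$ of the cube. By the Chernoff bound, more than $N/7$ bits are flipped with probability at most $(7e/S)^{N/7}$. Hence (A2) holds with

$$\Delta=(N/7)\log\big(S/(7e)\big)\asymp NH\asymp N\log(S/\delta).$$

Apply Theorem 1, and Theorem 2 with $A+1$ in place of $A$. (End of Proof)

## 5 Discussion & Conclusion

Consider the true tables of Corollary 1. If the true hidden nodes are independent, Lemma 1 gives $F(n)=O(NS\log n)$. The same argument gives this bound for every $\nu$ when the learner has a single hidden node with $S$ states. For typical $\nu$, equation (1) exceeds this order by the factor

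$$\min\{(\log n)/H,\ N\}.$$

This factor is the price of assuming independence, and it is paid even though the learner attains $q$ exactly. The lower bound was proved for each fixed $a$ and each $K$. Consequently, neither adding hidden nodes nor changing the prior on $a$ removes it.

As $n\to\infty$, the ratio $F(n)/\log n$ has order $N^2S$, although the truth is described by $NS+S-1$ parameters. This order is reached only when $\log n$ is comparable to $NH$. Before that, the leading asymptotic term overstates $F(n)$ by a factor of order $NH/\log n$. Criteria built on learning coefficients, such as the singular BIC [2], therefore need care for these networks at sample sizes polynomial in $N$.

The condition $S\ge C\log N$ is necessary up to its constant. Indeed, Lemma 1 and the construction in Section 1 give $F(n)\le(K+N2^{S-1})(\log n+2)$ for $K\ge S-1$.

Several points remain open. We have determined orders only, for binary nodes and a uniform prior on the tables, and our constants are large. The results control sums of the generalization errors $G(n)$, but not each term. Finally, in the fixed-noise setting of Remark 1, the limiting order of $F(n)/\log n$ is located only between $N^2S/H$ and $N^2S$.
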